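# List-Decodable Mean Estimation in Every Norm: If You Can Certify, You Can Decode

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a list-decodable mean estimator with optimal error in every norm. In this problem only an $\alpha$ fraction of the data are inliers, and the goal is a short list containing a vector close to their mean. Steinhardt, Charikar, and Valiant (ITCS 2018) showed what exhaustive search achieves in a general norm. Their efficient algorithm needs a strongly convex norm, uses only second moments, and has error of order $1/\alpha$ rather than $1/\sqrt\alpha$.

Our algorithm is deterministic and makes polynomially many calls to an oracle that checks the concentration assumption on a given weighted set. It works for every norm and every family of symmetric convex losses. If the inliers have $t$-th moments at most $\sigma^t$, it returns at most $2/\alpha$ vectors, one of which has error $O(\sigma\alpha^{-1/t})$, with an absolute constant. We prove a matching lower bound in every norm of large enough dimension, and show that the ability to evaluate the norm cannot replace the oracle.

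## 1 Introduction

This paper is about estimating a mean when most of the data is arbitrary. We receive points $x_1,\dots,x_n\in\mathbb R^d$ and a number $\alpha\in(0,1/2]$. An unknown set $S\subseteq[n]$ of at least $\alpha n$ *inliers* is concentrated around an unknown vector $\mu$. The other points may imitate the inliers, so we are allowed to output a list of $O(1/\alpha)$ vectors. The error is the distance from $\mu$ to the list. Charikar, Steinhardt, and Valiant (2017) introduced this problem, and it has become a basic tool for clustering and for learning from untrusted sources.

Different applications measure the error in different norms: $\ell_1$ for distributions, $\ell_\infty$ for a collection of statistics, and the largest correlation with a sparse unit vector for sparse estimation. For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the usual concentration assumption is
$$\operatorname{Avg}_{i\in S}|\langle v,x_i-\mu\rangle|^t\le\sigma^t\qquad\text{whenever }\|v\|_*\le1. \tag{1}$$

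Steinhardt, Charikar, and Valiant (2018) identified the property behind such assumptions. Say that $S$ is *$r$-resilient* if every subset with at least $\alpha|S|$ elements has its mean within distance $r$ of $\mu$. Condition (1) gives $r=\sigma\alpha^{-1/t}$, and sub-Gaussian tails give $r=O(\sigma\sqrt{\log(1/\alpha)})$. Their work shows that exhaustive search achieves error $O(r)$ in every norm.

They also gave an efficient algorithm for $t=2$, assuming that the largest variance of a given set over the dual ball can be approximated. When the outliers are a small minority, this algorithm has optimal error in every such norm. In the list-decodable regime it requires a $\gamma$-strongly convex norm, and its error is $O(\sigma/(\sqrt\gamma\,\alpha))$. This leaves the following question.

> *If we can efficiently check the concentration assumption on a given set, can we efficiently list-decode with the error of exhaustive search?*

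We show that the answer is yes, for every norm and for moments of every order.

### 1.1 Our Results

A *loss* is a convex function $g:\mathbb R^d\to[0,\infty)$ with $g(0)=0$ and $g(-y)=g(y)$. We describe the concentration assumption by a family $\mathcal G$ of losses. A pair $(S,\mu)$ is *good* if $|S|\ge\alpha n$ and
$$\operatorname{Avg}_{i\in S}\,g(x_i-\mu)\le1\qquad\text{for all }g\in\mathcal G .$$
For $\kappa\ge1$, a *$\kappa$-oracle* receives vectors $y_a$ and weights $w_a\ge0$. It returns a loss $g\in\mathcal G$ that maximizes $\sum_aw_ag(y_a)$ up to a factor of $\kappa$.

**Theorem 1.1.** *Let $\mathcal G$ be a family of losses with a $\kappa$-oracle, and let $\delta\in(0,1]$. There is a deterministic algorithm that uses $\operatorname{poly}(n,d,1/\alpha)$ operations and oracle calls and returns at most $(1+\delta)/\alpha$ vectors. For every good pair $(S,\mu)$, one of these vectors $\hat\mu$ satisfies*
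$$g\Big(\frac{\hat\mu-\mu}{53}\Big)\le\frac{320\,\kappa^2}{\delta\alpha}\qquad\text{for all }g\in\mathcal G .$$

The polynomial does not depend on $\mathcal G$. We have not optimized its degree or the constants.

To apply the theorem to moments, let $\mathcal R$ be a family of seminorms and write $\|y\|_{\mathcal R}=\sup_{\rho\in\mathcal R}\rho(y)$. Consider the condition
$$\operatorname{Avg}_{i\in S}\,\rho(x_i-\mu)^t\le\sigma^t\qquad\text{for all }\rho\in\mathcal R. \tag{2}$$
The seminorms $|\langle v,\cdot\rangle|$ with $\|v\|_*\le1$ give condition (1). Larger families give its convex relaxations.

**Corollary 1.2.** *Let $t\ge1$ and $\sigma>0$, and suppose that $\{(\rho/\sigma)^t:\rho\in\mathcal R\}$ has a $2^t$-oracle. Then the algorithm returns at most $2/\alpha$ vectors. Whenever $|S|\ge\alpha n$ and (2) holds, one of them satisfies $\|\hat\mu-\mu\|_{\mathcal R}=O(\sigma\alpha^{-1/t})$.*

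Throughout, error bounds hide only absolute constants. In the following cases the oracle can be implemented.

**Corollary 1.3.** *Let $|S|\ge\alpha n$. A list of at most $2/\alpha$ vectors can be computed with the following error.*

- *(a) Error $O(\sigma/\sqrt\alpha)$ in polynomial time, if (1) holds with $t=2$ and the norm is $\ell_p$ for some $p\in[1,2]$, or the trace norm.*
- *(b) Error $O(r)$ in polynomial time, if $S$ is $r$-resilient and the norm is $\ell_\infty$, or any other maximum of explicitly listed linear functionals.*
- *(c) Error $O(\sigma\alpha^{-1/t})$ in time $\operatorname{poly}(n,d^t,1/\alpha)$, if $t$ is even and (1) has a sum-of-squares certificate of degree $O(t)$.*

In $\ell_1$, the bound of Steinhardt et al. (2018) is $O(\sigma\sqrt{\log d}/\alpha)$, obtained through $p=1+1/\log d$. Part (b) matches exhaustive search under the same assumption. For sparse mean estimation, part (c) replaces the factor $\alpha^{-O(1/t)}$ of Diakonikolas, Kane, Karmalkar, Pensia, and Pittas (2022) by $\alpha^{-1/t}$. Section 7 also applies Corollary 1.2 to learning from untrusted batches and to clustering.

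The rate $\alpha^{-1/t}$ cannot be improved in any high-dimensional norm, even with a much longer list.

**Theorem 1.4.** *Fix any norm on $\mathbb R^d$. Let $1/\alpha\ge4$ be an integer, and let $t$ be even with $2\le t\le\log_2(1/\alpha)$. There are $\sigma>0$, a data set, and $\lfloor d/2\rfloor$ subsets of size $\alpha n$ with the following properties. Each subset satisfies (1) around its mean, and these means are at pairwise distance at least $\frac38\sigma\alpha^{-1/t}$.*

Hence every list with fewer than $\lfloor d/2\rfloor$ vectors misses one of the means by at least $\frac3{16}\sigma\alpha^{-1/t}$. In Section 9, we show that an algorithm that can only evaluate the norm needs $e^{\Omega(\sqrt d)}$ evaluations to obtain a dimension-free error.

### 1.2 Related Work

Learning with lists goes back to Balcan, Blum, and Vempala (2008). For the Euclidean norm and $t=2$, Charikar et al. (2017) obtained error $\tilde O(\sigma/\sqrt\alpha)$. Cherapanamjeri, Mohanty, and Yau (2020) and Diakonikolas, Kane, Kongsgaard, Li, and Tian (2021) gave fast algorithms with error $O(\sigma/\sqrt\alpha)$. Diakonikolas, Kane, and Stewart (2018) proved Euclidean lower bounds and introduced the *multifilter*, which searches a tree of overlapping subsets. The multifilter of Diakonikolas, Kane, and Kongsgaard (2020) uses only one-dimensional projections, so it appears to extend to other norms. It is limited to second moments and loses a logarithmic factor.

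Higher moments were used by Diakonikolas et al. (2018), Hopkins and Li (2018), Kothari and Steinhardt (2017), Raghavendra and Yau (2020), and Steurer and Tiegel (2021). In our notation, Kothari and Steinhardt cluster at separation $O(\sigma\alpha^{-2/t})$. These works concern the Euclidean norm, where a sum-of-squares proof can use the estimation error itself as a test direction. We do not claim that the exponent $1/t$ is new for Euclidean list decoding. Hopkins and Tiegel (2026) give approximation algorithms for the $2\to t$ norm, which is the oracle problem for Euclidean moments without a certificate.

List-decodable sparse estimation was studied by Zeng and Shen (2022) and by Diakonikolas et al. (2022). The latter paper is the closest to ours in technique, and we take from it the idea of filtering *differences of pairs*. Its loss in the exponent is harmless for $t\approx\log(1/\alpha)$, but costs a power of $1/\alpha$ for fixed $t$.

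We use several other known ideas. Steinhardt et al. (2018) reconstruct each point as an average of many others. Our rule for choosing balls follows Charikar, Khuller, Mount, and Narasimhan (2001), and our last step adapts the list reduction of Diakonikolas et al. (2018). The new ingredients are a pair filter that normalizes each row separately, and a proof that a constant number of recursive applications gives the optimal error.

## 2 Preliminaries

We write $|y|$ for the Euclidean norm, $(a)_+$ for $\max\{a,0\}$, and $\bar x_P$ for $\operatorname{Avg}_{i\in P}x_i$. A nonnegative combination of losses is a loss. By convexity, every loss $g$ satisfies the following triangle inequality for all $r,r'>0$:
$$g\Big(\frac{y+y'}{r+r'}\Big)\le\max\Big\{g\Big(\frac yr\Big),\,g\Big(\frac{y'}{r'}\Big)\Big\}. \tag{3}$$

We count operations on real numbers, and evaluating a loss returned by the oracle counts as one operation. The algorithm knows $\alpha$ and, in the applications, the scale $\sigma$ or $r$. As usual, we ignore rounding errors when solving convex programs.

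Sum-of-squares certificates appear only in Section 7. Suppose that $\|y\|=\sup_{v\in V}|\langle v,y\rangle|$, where $V$ is described by $\operatorname{poly}(d)$ polynomial equations of constant degree. The equations may use auxiliary variables, and they explicitly bound all variables. The sphere, the cube $\{\pm1\}^d$, and the sparse unit vectors are examples.

A *pseudo-expectation* of degree $\ell$ is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $\ell$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of the equations. We say that (1) has a *certificate* of degree $\ell\ge t$ if every such functional satisfies $\operatorname{Avg}_{i\in S}\tilde{\mathbf E}\langle v,x_i-\mu\rangle^t\le\sigma^t$.

## 3 Algorithm

The algorithm builds a tree of depth 10 whose nodes are subsets of $[n]$. At each node, function *Filter* learns a loss $G$. Function *Split* then creates children that are balls with respect to $G$. Different children may share points. Set
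$$q=(\alpha/2)^{1/5},\qquad\theta=\ln(1/q),\qquad y_{ij}=\frac{x_i-x_j}{8}.$$
Since $\alpha\le1/2$, we have $\theta>1/4$.

> **List Decoder**
>
> 1. Create the root $[n]$.
> 2. For each node $P$ of depth less than 10, compute $G=\textit{Filter}(P)$ and create the children of $P$ with $\textit{Split}(P,G)$.
> 3. Return $\textit{Prune}(C)$, where $C=\{\bar x_P: P\text{ is a node}\}$.

> **Function Filter$(P)$**
>
> Start with $G=0$ and repeat the following steps.
>
> 1. For $i,j\in P$, let $w_{ij}=e^{-G(y_{ij})}$ if $G(y_{ij})\le\theta$, and $w_{ij}=0$ otherwise.
> 2. Let $Z_i=\sum_{j\in P}w_{ij}$. Let $H=\{i\in P:Z_i\ge q^2|P|\}$ be the set of *heavy rows*.
> 3. Ask the oracle for a loss $g$ that approximately maximizes
> $$\Phi(g)=\sum_{i\in H}\sum_{j\in P}\frac{w_{ij}}{Z_i}\,g(y_{ij}).$$
> 4. If $\Phi(g)\le160|P|$, return $G$.
> 5. Otherwise, replace $G$ by $G+\eta g$, where $1/\eta=\max\{g(y_{ij}):i\in H,\ w_{ij}>0\}$.

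> **Function Split$(P,G)$**
>
> Write $B(c,r)=\{j\in P:G((x_j-x_c)/r)\le\theta\}$, and start with $U=P$.
>
> While some $c\in P$ has $|B(c,2)\cap U|\ge\alpha n/2$, create the child $B(c,4)$ and remove $B(c,2)$ from $U$.

Function *Prune* shortens the list. We describe it in Section 6.3.

## 4 Proof Overview

Fix a good pair $(S,\mu)$. We follow a path in the tree along which most inliers survive.

**Why the inliers survive.** An update with step $\eta$ lowers $\ln Z_i$ by a large multiple of $\eta$, on average over the rows. A row is no longer heavy once $\ln Z_i$ has dropped by more than $2\theta$. So the steps add up to a small fraction of $\theta$. By Markov's inequality, most inliers then satisfy $G(x_i-\mu)\le\theta$, and all of these lie in one child. The weights of inlier pairs may fall by a power of $\alpha$ during this process. That does no harm, because each child starts again with equal weights.

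**Where the factor $1/\alpha$ comes from.** Suppose that many inliers are heavy rows. Choose a random one, $i$, and move to $j$ with probability $w_{ij}/Z_i$. Each heavy row has the same total weight in $\Phi$, and these inliers own an $\Omega(\alpha)$ fraction of the rows. So the move has expected loss $O(\kappa/\alpha)$, and the expected endpoint $z$ estimates $\mu$ with the desired error.

**How we find $z$.** We cannot compute $z$, since it depends on $S$. However, the endpoint is spread over at least a $q^2$ fraction of $P$, which is much more than an $\alpha$ fraction. So even a crude concentration bound for $P$ places $z$ near $\bar x_P$.

Call a child *large* if it keeps at least a $q$ fraction of its parent. A large child consists of heavy rows of its parent, and it satisfies the crude bound. Two consecutive large children therefore give both properties that we need. They must occur within ten steps, because five children that are not large would leave fewer than $\alpha n/2$ points.

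## 5 Analysis of the Filter

We first bound the running time of *Filter* and the total size of its steps.

**Lemma 5.1.** *Filter$(P)$ makes at most $(\theta+1)|P|^2$ updates. Their steps $\eta$ sum to at most $\theta/20$. When it returns, $\Phi(g)\le160\kappa|P|$ for every $g\in\mathcal G$.*

*Proof.* The values $G(y_{ij})$ never decrease. Each update adds exactly 1 to $G(y_{ij})$ for some pair with $G(y_{ij})\le\theta$. This happens at most $\theta+1$ times for each pair, which proves the first claim. The last claim follows from the stopping rule and the guarantee of the oracle.

For the second claim, fix $i\in P$. Since $Z_i$ never increases, the updates at which $i$ is heavy form an initial segment. For such an update, let
$$a_i=\eta\sum_{j\in P}\frac{w_{ij}}{Z_i}g(y_{ij}).$$
We have $\eta g(y_{ij})\le1$ whenever $w_{ij}>0$, so $a_i\le1$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the new value of $Z_i$ is at most
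$$\sum_{j\in P}w_{ij}e^{-\eta g(y_{ij})}\le Z_i(1-a_i/2)\le Z_ie^{-a_i/2}.$$
Initially $Z_i=|P|$. Just before the last update at which $i$ is heavy, $Z_i\ge e^{-2\theta}|P|$. Hence the values $a_i$ of the earlier updates sum to at most $4\theta$. Including the last update, they sum to at most $4\theta+1\le8\theta$.

Every update satisfies $160|P|\,\eta<\eta\Phi(g)=\sum_{i\in H}a_i$. Summing over all updates gives $160|P|\sum\eta\le8\theta|P|$. ∎

**Lemma 5.2.** *Every node $P$ has at most $2/\alpha$ children. If $(S,\mu)$ is good, $P$ has depth less than 10, and $|S\cap P|\ge\frac{11}{20}|S|$, then some child $Q$ satisfies*
$$|S\cap Q|\ge|S\cap P|-|S|/20 .$$

*Proof.* Each iteration of *Split* removes at least $\alpha n/2$ points from $U$. This bounds the number of children.

The loss $G$ is a combination of members of $\mathcal G$ whose coefficients sum to at most $\theta/20$. Thus $\operatorname{Avg}_{i\in S}G(x_i-\mu)\le\theta/20$. Let
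$$T=\{i\in S\cap P:G(x_i-\mu)\le\theta\}.$$
Markov's inequality gives $|T|\ge|S\cap P|-|S|/20\ge\alpha n/2$.

By (3), $T\subseteq B(i,2)$ for every $i\in T$. So *Split* cannot stop while $T\subseteq U$. It therefore chooses some $c$ for which $B(c,2)$ contains a point $i\in T$. Applying (3) again gives $T\subseteq B(i,2)\subseteq B(c,4)$, and $B(c,4)$ is a child. ∎

In particular, the tree has at most $2(2/\alpha)^{10}$ nodes and is built with polynomially many operations.

## 6 Estimation Error

This section proves Theorem 1.1. For a node $P$, the symbols $G,w_{ij},Z_i,H,\Phi$ denote their values when *Filter*$(P)$ returns.

### 6.1 Large Children

Recall that a child $Q$ of $P$ is large if $|Q|\ge q|P|$.

**Lemma 6.1.** *If $Q$ is a large child of $P$, then $Q\subseteq H$, and*
$$\operatorname{Avg}_{i,j\in Q}\,g(y_{ij})\le160\kappa\,q^{-3}\qquad\text{for all }g\in\mathcal G .$$

*Proof.* Let $Q=B(c,4)$. For $i,j\in Q$, inequality (3) gives $G(y_{ij})\le\theta$, so $w_{ij}\ge q$. Thus $Z_i\ge q|Q|\ge q^2|P|$, and $i$ is heavy.

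Since $Z_i\le|P|$, we also have $w_{ij}/Z_i\ge q/|P|$. By Lemma 5.1,
$$\sum_{i,j\in Q}g(y_{ij})\le\frac{|P|}{q}\,\Phi(g)\le\frac{160\kappa|P|^2}{q}\le\frac{160\kappa|Q|^2}{q^3}.\qquad∎$$

### 6.2 An Accurate Candidate

**Lemma 6.2.** *For every good pair $(S,\mu)$, some node $P$ satisfies*
$$g\Big(\frac{\bar x_P-\mu}{17}\Big)\le\frac{320\kappa}{\alpha}\qquad\text{for all }g\in\mathcal G .$$

*Proof.* Lemma 5.2 gives a path $P_0,\dots,P_{10}$ from the root with $|S\cap P_k|\ge(1-k/20)|S|$. In particular, $|P_{10}|\ge\alpha n/2=q^5n$.

Divide the ten steps of the path into five consecutive pairs. If each pair contained a step to a child that is not large, we would have $|P_{10}|<q^5n$. So the path contains a node $P$ that is a large child of its parent and is followed by a large child $Q$.

Let $T=S\cap Q$, so that $|T|\ge|S|/2\ge\alpha n/2$. By Lemma 6.1, $T$ consists of heavy rows of *Filter*$(P)$. Using the weights of that call, define
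$$\pi_j=\operatorname{Avg}_{i\in T}\frac{w_{ij}}{Z_i},\qquad z=\sum_{j\in P}\pi_jx_j .$$
Then $\pi$ is a probability distribution on $P$, and $\pi_j\le1/(q^2|P|)$.

Fix $g\in\mathcal G$. We apply Jensen's inequality three times. First, since $(S,\mu)$ is good,
$$g(\bar x_T-\mu)\le\operatorname{Avg}_{i\in T}\,g(x_i-\mu)\le2 .$$
Second, by Lemma 5.1,
$$g\Big(\frac{\bar x_T-z}{8}\Big)\le\operatorname{Avg}_{i\in T}\sum_{j\in P}\frac{w_{ij}}{Z_i}g(y_{ij})\le\frac{\Phi(g)}{|T|}\le\frac{320\kappa}{\alpha}.$$
Third, by Lemma 6.1 applied to $P$ and its parent,
$$g\Big(\frac{z-\bar x_P}{8}\Big)\le\sum_{j\in P}\pi_j\operatorname{Avg}_{l\in P}g(y_{jl})\le q^{-2}\operatorname{Avg}_{j,l\in P}g(y_{jl})\le\frac{160\kappa}{q^5}=\frac{320\kappa}{\alpha}.$$
Combining the three bounds by (3), with $1+8+8=17$, proves the lemma. ∎

### 6.3 Shortening the List

Let $D=320\kappa/(\delta\alpha)$ and $M=\lfloor(1+\delta)/\alpha\rfloor+1\le3/\alpha$. For each pair of distinct candidates $a,b\in C$, let $g_{ab}=g_{ba}$ be the answer of the oracle on the single vector $(a-b)/36$. Call $a$ and $b$ *far* if $g_{ab}((a-b)/36)>D$.

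> **Function Prune$(C)$**
>
> Repeat the following steps.
>
> 1. Greedily choose a maximal set $L\subseteq C$ of pairwise far candidates. If $|L|<M$, return $L$.
> 2. Choose $L'\subseteq L$ with $|L'|=M$. For $a\in L'$, let
> $$V_a=\{i\in[n]:g_{ab}((x_i-a)/18)\le D\text{ for all }b\in L'\setminus\{a\}\}.$$
> 3. Delete from $C$ a candidate $a\in L'$ with the smallest set $V_a$.

*Proof of Theorem 1.1.* Each round that does not return deletes a candidate. So *Prune* takes polynomial time, and it returns at most $(1+\delta)/\alpha$ vectors.

The sets $V_a$ are disjoint. Indeed, a point in $V_a\cap V_b$ would give $g_{ab}((a-b)/36)\le D$ by (3). Hence the deleted candidate has $|V_a|\le n/M<\alpha n/(1+\delta)$.

Fix a good pair $(S,\mu)$, and let $a$ be the candidate from Lemma 6.2. Suppose that $a\in L'$ in some round. By (3), an inlier $i$ lies in $V_a$ if $g_{ab}(x_i-\mu)\le D$ for all $b\in L'\setminus\{a\}$. By Markov's inequality, this fails for at most an $M/D\le\delta/2$ fraction of $S$. Thus
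$$|V_a|\ge(1-\delta/2)\alpha n\ge\frac{\alpha n}{1+\delta},$$
and $a$ is never deleted.

If $a$ is returned, we are done. Otherwise, by maximality, some returned vector $\hat\mu$ is not far from $a$. The guarantee of the oracle gives $g((\hat\mu-a)/36)\le\kappa D$ for all $g\in\mathcal G$. Lemma 6.2 and (3) now give $g((\hat\mu-\mu)/53)\le\kappa D$. ∎

## 7 Applications

Corollary 1.2 is Theorem 1.1 with $\delta=1$ and $\kappa=2^t$. The error is at most $53\sigma(320\cdot4^t/\alpha)^{1/t}$.

### 7.1 Proof of Corollary 1.3

**(a)** Let $p'\ge2$ be the dual exponent. Let $\mathcal R$ consist of the seminorms $\sqrt{y^\top Yy}$, where $Y\succeq0$ and the vector $(\sqrt{Y_{kk}})_k$ has $\ell_{p'}$ norm at most 1. These matrices form a convex set, so the oracle is a convex program. Taking $Y=vv^\top$ shows that $\|y\|_{\mathcal R}\ge\|y\|_p$.

Nesterov's theorem (1998) states that, for every $A\succeq0$ and every such $Y$,
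$$\langle A,Y\rangle\le\frac\pi2\max_{\|v\|_{p'}\le1}v^\top Av .$$
Apply it to $A=\operatorname{Avg}_{i\in S}(x_i-\mu)(x_i-\mu)^\top$. Then (2) holds with $\sqrt{\pi/2}\,\sigma$ in place of $\sigma$, and Corollary 1.2 applies.

For the trace norm on square matrices, use the seminorms $|\sum_{a,b}y_{ab}u_{ab}|$. Here the vectors $u_{ab}$ satisfy
$$\sum_c\langle u_{ac},u_{bc}\rangle=\sum_c\langle u_{ca},u_{cb}\rangle=\mathbf 1\{a=b\}.$$
The oracle is a semidefinite program. Orthogonal matrices are feasible, so $\|\cdot\|_{\mathcal R}$ dominates the trace norm.

The noncommutative Grothendieck inequality (see Naor, Regev, and Vidick, 2014) bounds the value of a real bilinear form on two such vector systems by an absolute constant times its maximum on two orthogonal matrices. For the form $A$, that maximum is at most $\sigma^2$, by (1) and Cauchy–Schwarz. So (2) holds with $O(\sigma)$ in place of $\sigma$.

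**(b)** For each listed functional $v$, use the loss
$$g_v(y)=\frac{(|\langle v,y\rangle|-r)_+}{4\alpha r}.$$
Trying every $v$ gives a 1-oracle. We check that $(S,\mu)$ is good.

Let $z_i=\langle v,x_i-\mu\rangle$ and $h=\lceil\alpha|S|\rceil$. By resilience, at most $h-1$ inliers have $z_i>r$, and at most $h-1$ have $z_i<-r$. Let $T$ consist of the $h$ inliers with the largest $z_i$. Since $|S|\ge2h-1$, all of them have $z_i\ge-r$. Resilience also gives $\sum_{i\in T}(z_i-r)\le0$. If some $z_i$ exceeds $r$, we conclude that
$$\sum_{i\in S}(z_i-r)_+\le\sum_{i\in T:\,z_i\le r}(r-z_i)\le2r(h-1)\le2r\alpha|S| .$$
Otherwise the left side is zero. The same bound holds for $-v$, so the pair is good. Theorem 1.1 with $\delta=1$ gives $|\langle v,\hat\mu-\mu\rangle|\le53\cdot1281\,r$ for every listed $v$.

**(c)** For a pseudo-expectation of the certificate's degree, let $f(y)=\tilde{\mathbf E}\langle v,y\rangle^t$. This function is nonnegative, even, and homogeneous of degree $t$. It is convex, because its second derivative in direction $y'$ equals
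$$t(t-1)\,\tilde{\mathbf E}\big(\langle v,y\rangle^{t/2-1}\langle v,y'\rangle\big)^2\ge0 .$$
Hence $f^{1/t}$ is a seminorm. Let $\mathcal R$ be the family of these seminorms. The certificate is exactly condition (2). Evaluations at points of $V$ show that $\|y\|_{\mathcal R}\ge\|y\|$. The oracle is a semidefinite program of size $d^{O(t)}$. ∎

### 7.2 Untrusted Batches

Qiao and Valiant (2018) introduced the problem of learning a distribution from batches of samples, some of which are corrupted. Chen, Li, and Moitra (2020) and Jain and Orlitsky (2020) gave efficient algorithms for a small fraction of corrupted batches. We use a sum-of-squares relaxation over the cube, as Chen et al. do, to handle a corrupted majority.

**Corollary 7.1.** *Let $p$ be a distribution on $[d]$, and let $t\ge2$ be even. Suppose that, among $n$ batches of $m$ symbols, $\alpha n\ge d^t$ consist of independent samples from $p$. The others are arbitrary and may depend on these. In time $\operatorname{poly}(n,m,d^t)$ we can output at most $2/\alpha$ distributions. With probability at least $0.99$, one of them is within $\ell_1$ distance $O(\sqrt{t/m}\,\alpha^{-1/t})$ of $p$.*

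*Proof.* Represent a batch $X_1,\dots,X_m$ by $x=\frac1m\sum_ae_{X_a}$, and let $V=\{\pm1\}^d$. Fix a pseudo-expectation of degree $t$. The function $f$ above is convex and even, so symmetrization with independent signs $\varepsilon_a$ gives, for a genuine batch,
$$\mathbf E\,\tilde{\mathbf E}\langle v,x-p\rangle^t\le\Big(\frac2m\Big)^t\mathbf E\,\tilde{\mathbf E}\Big(\sum_a\varepsilon_av_{X_a}\Big)^t=\Big(\frac2m\Big)^t\mathbf E\Big(\sum_a\varepsilon_a\Big)^t\le\Big(\frac{4t}m\Big)^{t/2}. \tag{4}$$
The equality holds because only products of squares survive the average over the signs, and $v_k^2=1$.

For $v$ uniform on the cube, $|y|^{2t}\le\mathbf E_v\langle v,y\rangle^{2t}$. So (4) with exponent $2t$ gives $\mathbf E|x-p|^{2t}\le(8t/m)^t$. Let $S$ be the set of genuine batches, and let
$$\Delta=\operatorname{Avg}_{i\in S}(x_i-p)^{\otimes t}-\mathbf E(x-p)^{\otimes t}.$$
Its entrywise $\ell_1$ norm satisfies
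$$\mathbf E\|\Delta\|_1^2\le d^t\,\mathbf E|\Delta|^2\le\frac{d^t}{|S|}\Big(\frac{8t}m\Big)^t\le\Big(\frac{8t}m\Big)^t .$$
So $\|\Delta\|_1\le10(8t/m)^{t/2}$ with probability at least $0.99$.

By Cauchy–Schwarz, each monomial of degree $t$ has pseudo-expectation in $[-1,1]$. On the event above, (4) therefore certifies (1) with $\sigma^t=11(8t/m)^{t/2}$. Apply Corollary 1.3(c). The outputs are averages of batches, so they are distributions. ∎

### 7.3 Clustering

The next result holds in any norm. In the Euclidean case, it lowers the separation of Kothari and Steinhardt (2017) from $\alpha^{-2/t}$ to $\alpha^{-1/t}$.

**Corollary 7.2.** *Assume the oracle of Corollary 1.2, and let $\beta\in(0,1/4]$. Suppose the data consists of disjoint sets $S_1,\dots,S_k$ and at most $\alpha n/4$ other points. Suppose each $S_j$ has at least $\alpha n$ points and satisfies (2) around some $\mu_j$. If*
$$\|\mu_j-\mu_l\|_{\mathcal R}\ge C_0\,\sigma(\alpha\beta)^{-1/t}\qquad\text{for all }j\ne l,$$
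*where $C_0$ is a large absolute constant, then we can label all but a $\beta$ fraction of each $S_j$ correctly, up to renaming the labels, with polynomially many operations and oracle calls.*

*Proof.* Let $L$ be the list from Corollary 1.2, and let $r$ be its error bound. For the analysis, fix $a_j\in L$ within distance $r$ of $\mu_j$. Put $\tau=\sigma(2/(\alpha\beta))^{1/t}$ and $h=r+\tau$. Choose $C_0$ so that the separation exceeds $30h$.

For distinct $a,b\in L$, the oracle gives $\rho_{ab}=\rho_{ba}$ with $\rho_{ab}(a-b)\ge\|a-b\|_{\mathcal R}/2$. Define
$$V_a=\{i:\rho_{ab}(x_i-a)\le h\text{ for all }b\in L\setminus\{a\}\}.$$
Call $i\in S_j$ *typical* if $\rho_{a_jb}(x_i-\mu_j)\le\tau$ for all $b\ne a_j$. Each of these conditions fails on at most an $\alpha\beta/2$ fraction of $S_j$. So all but a $\beta$ fraction of $S_j$ is typical, and its typical points lie in $V_{a_j}$.

If $\|a-a_j\|_{\mathcal R}>4h$, then every $i\in V_a\cap S_j$ has $\rho_{aa_j}(x_i-\mu_j)>2h-h-r=\tau$. Such points are not typical, and there are at most $\alpha\beta|S_j|/2$ of them.

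Discard every $a$ with $|V_a|<\alpha n/2$. All the $a_j$ remain. A candidate farther than $4h$ from every $a_j$ is discarded, since it has $|V_a|\le\alpha\beta n/2+\alpha n/4$.

Two survivors near the same $a_j$ have $\rho_{ab}(a-b)\le8h$. Two survivors near different ones have $\rho_{ab}(a-b)>10h$. We can therefore sort the survivors into $k$ groups. Label each $i$ by the group of any survivor $a$ with $i\in V_a$, and arbitrarily if there is none. Every typical point receives the correct label. ∎

## 8 Lower Bound on the Error

We now prove Theorem 1.4. Euclidean lower bounds of this kind are due to Diakonikolas et al. (2018). To handle an arbitrary norm, we choose directions as Dvoretzky and Rogers (1950) do.

*Proof of Theorem 1.4.* We use John's theorem (see Ball, 1997). After a linear change of coordinates, $|v|\le\|v\|_*$ for all $v$. Moreover, there are vectors $w_a$ with $|w_a|=\|w_a\|_*=1$, and weights $c_a>0$, such that $\sum_ac_aw_aw_a^\top=I$. Taking traces shows that every subspace $E$ has some $w_a$ whose projection onto $E$ has squared length at least $\dim(E)/d$.

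Let $N=\lfloor d/2\rfloor$. We construct orthonormal vectors $u_1,\dots,u_N$. At step $j$, choose such a vector $w_a$ for the orthogonal complement of $u_1,\dots,u_{j-1}$, and let $u_j$ be its normalized projection. Then $\langle w_a,u_j\rangle\ge1/\sqrt2$, and $\langle w_a,u_l\rangle=0$ for all $l>j$. Hence $\|u_j-u_l\|\ge1/\sqrt2$ whenever $j\ne l$.

The data set has one point $x_\omega=\sum_l\mathbf 1\{\omega_l=1\}\,u_l$ for each $\omega\in\{1,\dots,1/\alpha\}^N$. The set $S_j=\{\omega:\omega_j=1\}$ has size $\alpha n$. Its mean $\mu_j$ satisfies
$$\|\mu_j-\mu_l\|=(1-\alpha)\|u_j-u_l\|\ge\frac3{4\sqrt2}\qquad(l\ne j). \tag{5}$$

It remains to bound the moments. Let $\|v\|_*\le1$ and $v_l=\langle v,u_l\rangle$, so that $\sum_lv_l^2\le1$. For uniform $\omega\in S_j$,
$$\langle v,x_\omega-\mu_j\rangle=\sum_{l\ne j}v_l\xi_l,$$
where the $\xi_l$ are independent centered Bernoulli$(\alpha)$ variables. They satisfy $\mathbf E|\xi_l|^s\le\alpha$ for $s\ge2$.

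Expand the $t$-th power, and group the terms by the partition of $[t]$ that records which indices coincide. A partition with a singleton contributes zero. Any other partition with $k$ blocks contributes at most $\alpha^k$, because $\sum_l|v_l|^s\le1$ for $s\ge2$. There are at most $k^t/k!$ partitions with $k$ blocks, and $k^t\le2^{(k-1)t}\le\alpha^{-(k-1)}$. Therefore
$$\mathbf E\Big(\sum_{l\ne j}v_l\xi_l\Big)^t\le\sum_{k\ge1}\frac{\alpha}{k!}\le2\alpha .$$
So (1) holds with $\sigma=(2\alpha)^{1/t}$. Since $\sigma\alpha^{-1/t}\le\sqrt2$, the theorem follows from (5). ∎

## 9 Lower Bound for Black-Box Norms

Finally, we show that evaluating the norm is not a substitute for the oracle. The proof hides a random direction in the norm, as in the lower bounds of Brieden et al. (2001) for convex bodies.

**Theorem 9.1.** *Consider a randomized algorithm that knows the data and $\sigma$, evaluates an unknown norm on $\mathbb R^d$ at most $N$ times, and outputs at most $N$ vectors. There is an instance satisfying (1) with $t=2$ and $\alpha=1/2$ on which the algorithm has error less than $d^{1/4}\sigma/3$ with probability at most $4Ne^{-\sqrt d/32}$.*

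*Proof.* Let $K=d^{1/4}$, $n=d$, and $x_i=\sqrt d\,e_i$. Choose $u$ uniformly from $\{\pm1/\sqrt d\}^d$, and set
$$\|y\|=\max\{|y|/K,\ |\langle u,y\rangle|\}.$$
Let $S$ be a largest set of coordinates on which $u$ has one sign, and let $\mu=\bar x_S$. Then $|S|\ge n/2$, $|\mu|\le\sqrt2$, and $|\langle u,\mu\rangle|=1$.

The dual ball is the convex hull of $\pm u$ and the Euclidean ball of radius $1/K$. The variance of $S$ is zero along $u$ and at most $2/K^2$ on that ball. By convexity, (1) holds with $\sigma=\sqrt2/K$.

Fix the coins of the algorithm, and run it with the answer $|y|/K$ to each query $y$. Its queries and outputs are at most $2N$ vectors, all independent of $u$. By Hoeffding's inequality, they all satisfy
$$|\langle u,y\rangle|\le\frac{|y|}{4K}, \tag{6}$$
except with probability $4Ne^{-d/(32K^2)}$. When (6) holds, all the answers were correct, so this is the true run.

An output $y$ with $\|y-\mu\|<1/2$ would have $|y|\le K/2+\sqrt2\le2K$ and $|\langle u,y\rangle|>1/2$. This contradicts (6). So the error is at least $1/2\ge K\sigma/3$. Averaging over the coins gives a fixed $u$ for which the claimed bound holds. ∎

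## References

- M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. STOC, 2008.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- M. Charikar, S. Khuller, D. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. SODA, 2001.
- M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. STOC, 2017.
- S. Chen, J. Li, and A. Moitra. Efficiently learning structured distributions from untrusted batches. STOC, 2020.
- Y. Cherapanamjeri, S. Mohanty, and M. Yau. List decodable mean estimation in nearly linear time. FOCS, 2020.
- I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, and T. Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. NeurIPS, 2022.
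- I. Diakonikolas, D. Kane, and D. Kongsgaard. List-decodable mean estimation via iterative multi-filtering. NeurIPS, 2020.
- I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. NeurIPS, 2021.
- I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018.
- A. Dvoretzky and C. A. Rogers. Absolute and unconditional convergence in normed linear spaces. *PNAS*, 1950.
- S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
- S. Hopkins and S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303, 2026.
- A. Jain and A. Orlitsky. Optimal robust learning of discrete distributions from batches. ICML, 2020.
- P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.
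- A. Naor, O. Regev, and T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*, 2014.
- Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*, 1998.
- M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. ITCS, 2018.
- P. Raghavendra and M. Yau. List decodable learning via sum of squares. SODA, 2020.
- J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
- D. Steurer and S. Tiegel. SoS degree reduction with applications to clustering and robust moment estimation. SODA, 2021.
- S. Zeng and J. Shen. List-decodable sparse mean estimation. NeurIPS, 2022.
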